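# Sharp rates on dense sets for Kaczmarz type methods with compact operators, and a sweep without eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kindermann and Leitão showed that, for small stepsizes, the Landweber–Kaczmarz (LK) and iterated Tikhonov–Kaczmarz (iTK) methods attain every algebraic rate on a suitable dense source set. We determine how far such rates can be raised for injective systems of $p\ge3$ compact linear equations whose singular values, weighted with admissible stepsizes, satisfy $\sigma_n^2=O(1/\ln n)$. Put $q_*=c_p^{-1}\limsup\sigma_n^2\ln n$, where $c_p$ is an explicit constant and $c_3=3\sqrt3\,\pi$. If $q_*<1$, the root vectors of the sweep operator are complete, and exact data give linear convergence for a dense set of solutions. If $q_*\ge1$, the rate $\exp(-k/\ln^qk)$ holds on a dense set for every $q>q_*$. For each $p\ge3$ and $q_*\ge1$ we construct a system for which this fails at $q=q_*$, so both the threshold and the exponent are sharp. We also construct three compact equations whose sweep operator has no eigenvalue.

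**MSC.** Primary: 65J20; Secondary: 47A75, 47B06.

**Keywords.** Ill-posed systems; Landweber–Kaczmarz; Lower bounds; Completeness of root vectors.

## 1 Introduction

### Inverse problems under consideration

We study systems
$$A_jx=y_j,\qquad j=0,\dots,p-1,\tag{1}$$
of $p\ge3$ equations with compact linear operators $A_j:X\to Y_j$ between real Hilbert spaces. Throughout, $\dim X=\infty$ and the column operator $\mathbf A=(A_j)_j$ is injective, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The exact data are $\mathbf y=\mathbf Ax^\dagger$, and noisy data satisfy $\|\mathbf y^\delta-\mathbf y\|\le\delta$.

Positive definite preconditioners $M_j$ are absorbed by multiplying the $j$-th equation by $M_j^{1/2}$. In particular, a stepsize $\tau$ multiplies $\sigma_n^2$ by $\tau$.

### Kaczmarz type methods

The LK and iTK methods visit the equations cyclically, with an explicit and an implicit gradient step, respectively. For LK we always assume $\max_j\|A_j\|<\sqrt2$. With exact data, the error after $k$ cycles is $T^ke$, where $e=x_0-x^\dagger$ and $T$ is the *sweep operator*. We put $G=I-T$. This operator is compact but in general not self-adjoint.

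The following results are closest to our subject.

- [2014] LK and iTK [7]: rate $k^{-\nu}$ on the dense set $R(G^\nu)$, for every $\nu>0$, under smallness conditions on the stepsizes.
- [2015, 2026] Kaczmarz method [13, 15]: linear rates, which degenerate as the smallest positive singular value tends to zero.
- [2016] Cyclic projections [1]: superpolynomial convergence on a dense set.
- [2022] Cyclic projections [14]: the sharp exponent $1/2$ for starting points in the sum of the orthogonal complements.
- [2026] Kaczmarz method for matrices [5]: an analysis of the initial convergence through the eigenvalues of $T$.

There is also a classical theory of weak perturbations $(I+K)H$, where $H$ is compact and self-adjoint and $K$ is compact. The theorems of Keldysh (see [4, Chapter V]) and Matsaev [10] give completeness of the root vectors under decay conditions on $H$ and on $K$, respectively. For (1) they correspond to algebraic decay of $\sigma_n$ and to $\sum\sigma_n^2/n<\infty$. Either condition forces $\sigma_n^2\ln n\to0$. Matsaev and Mogul'skii [11, 12] considered joint conditions on $H$ and $K$, and showed that a weak perturbation can lose all its eigenvalues. In a Kaczmarz sweep, however, the perturbation cannot be chosen freely, since it is determined by the triangular part of $\mathbf A\mathbf A^*$.

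### Aim and scope

For the Landweber method and the symmetric Kaczmarz methods, eigenvector expansions improve all algebraic rates to *linear* convergence on a dense set (see the Appendix). In the conclusion of [7], Kindermann and Leitão propose to refine their nonsymmetric estimates by means of the eigenvalues of $G$ as well. We ask when this is possible, and which rate a dense source set can give when it is not.

Define
$$\gamma_p=\sum_{0<m<p/2}\cot\frac{\pi m}p,\qquad c_p=\frac{\pi p}{\gamma_p},\qquad q_*=\frac1{c_p}\limsup_{n\to\infty}\sigma_n^2\ln n,\qquad \phi_q(k)=\frac k{\ln^q(k+2)}.$$
Thus $c_3=3\sqrt3\,\pi$, $c_4=4\pi$, and $c_p\sim\pi^2/\ln p$. For both LK and iTK we prove the following.

1. If $q_*<1$, convergence is linear for a dense set of initial errors. If $1\le q_*<\infty$, the rate $\exp(-\phi_q(k))$ holds on a dense set for every $q>q_*$ (Theorem 1).
2. For every $p\ge3$ and $1\le q_*<\infty$ there is a system for which the rate $\exp(-\phi_{q_*}(k))$ is confined to a closed subspace of infinite codimension (Theorem 2).
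3. There is a system with $p=3$ and $q_*<\infty$ for which $T$ has no eigenvalue. Then no initial guess $x_0\ne x^\dagger$ gives linear convergence (Theorem 3).

Some of the tools are borrowed. The passage from resolvent growth to completeness follows the method of [4, 10, 12], and Lemma 3.4 is a log-log argument in the style of [2]. We claim no novelty for these steps. Fourier expansion of circulant Schur multipliers appears in [9]. Our model operator is built on the logarithm of the integration operator [6], and Lyubich [8] used fractional integration to obtain Ritt operators with one-point spectrum. The new ingredients are the similarity that identifies $c_p$, the density argument beyond the threshold, and the exact realization of the model operator by Kaczmarz sweeps.

Section 2 puts the sweep operator into a suitable form. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses the results, and the Appendix treats the symmetric methods.

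## 2 Kaczmarz iterations and Gauss–Seidel preconditioning

Spectral notions refer to the complexified spaces. A *root vector* of $G$ is a nonzero element of some $\ker(G-\lambda I)^n$. We write $\operatorname{Re}B=(B+B^*)/2$ and $\operatorname{Im}B=(B-B^*)/(2i)$. Arguments of complex numbers lie in $(-\pi,\pi]$. The constants $c,C>0$ may change from line to line.

### 2.1 The explicit iteration

An LK cycle applies the maps $x\mapsto x-A_j^*(A_jx-y_j^\delta)$ for $j=0,\dots,p-1$. We denote the result of $k$ cycles by $x_k^\delta$, or by $x_k$ for exact data. With $S_j=A_j^*A_j$,
$$T=(I-S_{p-1})\cdots(I-S_0).$$
Let $\mathbf H=\mathbf A\mathbf A^*$, let $\mathbf L$ be its strictly lower block triangular part, and put $\mathbf F=I+\mathbf L$. Elfving and Nikazad [3] (see also [7, Theorem 1]) showed that a cycle is the map $x\mapsto x-\mathbf A^*\mathbf F^{-1}(\mathbf Ax-\mathbf y^\delta)$. We therefore have
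$$G=\mathbf A^*\mathbf F^{-1}\mathbf A,\qquad \mathbf F+\mathbf F^*-\mathbf H=2I-\operatorname{diag}(A_jA_j^*)\ge\varepsilon_0I\tag{2}$$
for some $\varepsilon_0>0$. In particular $\operatorname{Re}\mathbf F^{-1}\ge cI$.

**Lemma 2.1.** *The following hold.*

(i) *$\|x_k^\delta-x_k\|\le\sqrt{k/\varepsilon_0}\,\delta$.*

(ii) *$\|Tx\|<\|x\|$ and $\|T^*x\|<\|x\|$ for $x\ne0$.*

(iii) *$\|T^ke\|=O(\varrho^k)$ for some $\varrho<1$ if and only if $e$ is a finite sum of root vectors of $G$.*

*Proof.* If $\mathbf Fr=\mathbf Ad-\xi$, then (2) gives
$$\|d-\mathbf A^*r\|^2\le\|d\|^2-\varepsilon_0\|r\|^2+2\|r\|\|\xi\|\le\|d\|^2+\|\xi\|^2/\varepsilon_0 .$$
Taking $d=x_k^\delta-x_k$ and $\xi=\mathbf y^\delta-\mathbf y$ proves (i). Taking $\xi=0$ proves (ii) for $T$, and $T^*$ is the sweep in the reverse order.

By (ii), the eigenvalues of $T$ lie in the open unit disc, so root vectors converge linearly. Conversely, the spectrum of $T$ in $\{|\mu|\le\varrho\}$ consists of finitely many eigenvalues of finite multiplicity. On the complementary spectral subspace, $T^{-1}$ has spectral radius less than $1/\varrho$. If $\|T^ke\|=O(\varrho^k)$, the component of $e$ in that subspace must vanish. □

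### 2.2 A logarithmic seminorm and the implicit iteration

For a compact operator $B$ with singular values $s_n(B)$, put
$$\ell(B)=\limsup_{n\to\infty}s_n(B)\ln n .$$
Then $\ell(\mathbf H)=c_pq_*$. Since $s_n(B)$ is the distance from $B$ to the operators of rank less than $n$, and $\ln2n\sim\ln n$, the following rules hold.

- (L1) $\ell$ is subadditive, $\ell(B^*)=\ell(B)$, and $\ell(DBE)\le\|D\|\|E\|\ell(B)$.
- (L2) $\ell(B\oplus D)=\max\{\ell(B),\ell(D)\}$.
- (L3) If $\ell(B)<\infty$ and $D$ is compact, then $\ell(BD)=\ell(DB)=0$.
- (L4) If $B,D\ge0$, then $\ell(B-D)\le\max\{\ell(B),\ell(D)\}$.

For (L4), remove the $n-1$ largest eigenvalues from each operator. The difference of the positive remainders has norm at most $\max\{s_n(B),s_n(D)\}$.

**Remark 2.2.** An iTK step is the map $x\mapsto x-A_j^*(I+A_jA_j^*)^{-1}(A_jx-y_j^\delta)$. It is the LK step for the $j$-th equation multiplied by $(I+A_jA_j^*)^{-1/2}$. Conversely, if $\|A_j\|<1$, an LK step is the iTK step for the equation multiplied by $(I-A_jA_j^*)^{-1/2}$. These substitutions change noise levels by bounded factors. They change $\mathbf A^*\mathbf A$ by $\mp\sum_jS_j^2(I\pm S_j)^{-1}$, so by (L3) they preserve any finite value of $q_*$. It therefore suffices to prove all results below for LK.

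### 2.3 A similarity transformation

Part of the asymmetry of $\mathbf F$ comes only from the choice of a first equation in the cycle. The next lemma removes that part, which is necessary for the sharp constant.

**Lemma 2.3.** *Let $q_*<\infty$, $\mathbf N=\operatorname{diag}(j/p)_{j=0}^{p-1}$ and $W=I+\mathbf A^*\mathbf N\mathbf A$. Then $WGW^{-1}=\mathbf A^*\mathbf B\mathbf A$, where $\mathbf B-I$ is compact and*
$$\ell(\operatorname{Im}\mathbf B)\le\tfrac\pi2\,q_* .$$

*Proof.* Since $W\ge I$ is invertible, so are $I+\mathbf{NH}$ and $I+\mathbf{HN}$. The identities
$$W\mathbf A^*=\mathbf A^*(I+\mathbf{NH}),\qquad \mathbf AW=(I+\mathbf{HN})\mathbf A\tag{3}$$
give the representation with $\mathbf B=(I+\mathbf{NH})\mathbf F^{-1}(I+\mathbf{HN})^{-1}$.

Write $\equiv$ for equality up to a compact operator on which $\ell$ vanishes. By (L3), $\mathbf B\equiv I-\mathbf L+\mathbf{NH}-\mathbf{HN}$. Hence $(\mathbf B^*-\mathbf B)/2\equiv[h(j-l)A_jA_l^*]_{j,l}$, where, for integers $|d|<p$,
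$$h(d)=\frac{\operatorname{sgn}d}2-\frac dp=\frac1p\sum_{0<m<p/2}\cot\frac{\pi m}p\,\sin\frac{2\pi md}p .$$
The second equality is the finite Fourier expansion of the sawtooth function. With $\mathbf U=\operatorname{diag}(e^{2\pi ij/p})$ it yields
$$\operatorname{Im}\mathbf B\equiv\frac1{2p}\sum_{0<m<p/2}\cot\frac{\pi m}p\,\big(\mathbf U^m\mathbf H\mathbf U^{-m}-\mathbf U^{-m}\mathbf H\mathbf U^m\big).$$
By (L1) and (L4), $\ell(\operatorname{Im}\mathbf B)\le\gamma_p\ell(\mathbf H)/(2p)=\pi q_*/2$. □

## 3 Rates on dense sets

In this section $q_*<\infty$ and $\mathcal R(z)=(I-zG)^{-1}$. This function is meromorphic, so we estimate its logarithm in the mean. All means are taken with respect to area.

**Lemma 3.1.** *Let $\Phi$ be a holomorphic operator function on the unit disc whose values have range in a fixed space of dimension $n$. If $\|\Phi\|\le b$ on the disc and $\|(I-\Phi(0))^{-1}\|\le b$, then the mean of $\ln^+\|(I-\Phi)^{-1}\|$ over the disc is at most $2n\ln(1+b)$.*

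*Proof.* Put $d=\det(I-\Phi)$. At most $n$ singular values of $I-\Phi$ exceed $1$, at most $n$ are less than $1$, and their product is $|d|$. Therefore
$$|d|\max\{1,\|(I-\Phi)^{-1}\|\}\le(1+b)^n,\qquad |d(0)|\ge(1+b)^{-n}.$$
The claim follows because the mean of $\ln|d|$ is at least $\ln|d(0)|$. □

**Lemma 3.2.** *Let $\mathbf B_0$ be bounded, with $\operatorname{Re}\mathbf B_0\ge c_0I>0$ and numerical range in $\{|\arg w|\le\theta\}$, where $\theta<\pi/2$. Let $0<\eta\le1$ and $|\arg z|\ge\theta+\eta$. Then $\mathcal R_0=(I-z\mathbf A^*\mathbf B_0\mathbf A)^{-1}$ exists, and each of*
$$\mathcal R_0,\qquad |z|^{1/2}\mathbf A\mathcal R_0,\qquad |z|^{1/2}\mathcal R_0\mathbf A^*,\qquad z\mathbf A\mathcal R_0\mathbf A^*$$
*has norm at most $C/\eta$, with $C$ depending only on $c_0$.*

*Proof.* If $a\ge0$ and $|\arg w|\ge\eta$, then $|a-w|\ge(a+|w|)\sin(\eta/2)$. Hence
$$|((I-z\mathbf A^*\mathbf B_0\mathbf A)x,x)|\ge c\eta\,\big(\|x\|+|z|^{1/2}\|\mathbf Ax\|\big)^2 .$$
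Invertibility follows from the Fredholm alternative. For $x=\mathcal R_0(y+|z|^{1/2}\mathbf A^*v)$, the same inequality gives $\|x\|+|z|^{1/2}\|\mathbf Ax\|\le C(\|y\|+\|v\|)/\eta$. □

For $z\notin[0,\infty)$, let $D_z$ be the disc with center $z$ and radius $|z||\arg z|^2/100$.

**Lemma 3.3.** *Let $\kappa>\pi q_*/2$. There is a constant $C$ such that the mean of $\ln^+\|\mathcal R\|$ is*

(i) *at most $C\exp(\kappa/|\arg z|)$ over $D_z$, for every $z\notin[0,\infty)$;*

(ii) *at most $e^{Cr}$ over $\{|\zeta|<r\}$, for every $r\ge1$.*

*Proof.* (i) Put $\alpha=|\arg z|$, $\eta=\alpha^2/50$ and $\theta=\min\{1,\alpha-2\eta\}$. Then $1/\theta\le1/\alpha+C$, and $D_z$ lies in the sector $\Omega=\{\zeta\neq0:|\arg\zeta|>\alpha-\eta\}$.

Fix $\kappa'\in(\pi q_*/2,\kappa)$ and a small $\varepsilon\in(0,1/2)$. Remove from $\operatorname{Re}\mathbf B-I$ the eigenvalues of modulus greater than $\varepsilon$, and from $\operatorname{Im}\mathbf B$ those of modulus greater than $(1-\varepsilon)\theta$. This gives $\mathbf B=\mathbf B_0+\mathbf B_1$, where $\mathbf B_0$ satisfies the hypotheses of Lemma 3.2 with $c_0=1/2$, and $\|\mathbf B_1\|\le C$. By Lemma 2.3, if $\varepsilon$ is small enough independently of $z$,
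$$n:=\operatorname{rank}\mathbf B_1\le Ce^{\kappa'/\alpha}.$$

On $\Omega$ put $\Phi(\zeta)=\zeta\mathbf B_1\mathbf A\mathcal R_0(\zeta)\mathbf A^*$. Wherever the inverses exist,
$$W\mathcal RW^{-1}=\mathcal R_0+\zeta\mathcal R_0\mathbf A^*(I-\Phi)^{-1}\mathbf B_1\mathbf A\mathcal R_0,$$
$$(I-\Phi)^{-1}=I+\zeta\mathbf B_1\mathbf AW\mathcal RW^{-1}\mathbf A^* .$$
Lemma 3.2 and the first identity give
$$\|\Phi\|\le C/\eta,\qquad\|\mathcal R\|\le C\eta^{-2}\big(1+\|(I-\Phi)^{-1}\|\big)\quad\text{on }\Omega .$$
Lemma 3.2, applied to $\mathbf F^{-1}$, also shows that $\zeta\mathbf A\mathcal R(\zeta)\mathbf A^*$ is bounded for $\zeta<0$. By (3) and the second identity, $\|(I-\Phi(-|z|))^{-1}\|\le C$.

Map $\Omega$ conformally onto the unit disc by
$$\zeta\mapsto\frac{w-1}{w+1},\qquad w=\Big(-\frac\zeta{|z|}\Big)^{a},\qquad a=\frac{\pi}{2(\pi-\alpha+\eta)}\in\Big[\frac12,8\Big].$$
The point $-|z|$ goes to $0$. On $D_z$ we have $0.9\le|\zeta/z|\le1.1$, so the derivative of this map has modulus at least $c/|z|$ there. By Lemma 3.1 and a change of variables, the mean of $\ln^+\|\mathcal R\|$ over $D_z$ is at most
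$$C\alpha^{-4}(n+1)\ln(C/\eta)\le Ce^{\kappa/\alpha}.$$

(ii) The product formula for $T$ shows that $\ell(G)<\infty$. Hence $G=G_0+G_1$ with $\|G_0\|\le1/(2r)$ and $\operatorname{rank}G_1\le e^{Cr}$. For $|\zeta|<r$,
$$I-\zeta G=(I-\Phi(\zeta))(I-\zeta G_0),\qquad \Phi(\zeta)=\zeta G_1(I-\zeta G_0)^{-1}.$$
Here $\Phi(0)=0$ and $\|\Phi\|\le Cr$, so Lemma 3.1 applies after rescaling. □

**Lemma 3.4.** *Let $u\ge0$ be continuous and subharmonic on $\mathbb C$, and let $\kappa,\rho>0$ satisfy $\kappa\rho<\pi/2$. If*
$$u(z)\le C_0\exp(\kappa/|\arg z|)\qquad(z\notin[0,\infty)),\tag{4}$$
$$u(z)\le C_0\exp(C_0|z|^\rho)\qquad(z\in\mathbb C),\tag{5}$$
*then $u$ is bounded.*

*Proof.* Suppose that $m(r)=\max_{|z|=r}u$ tends to infinity. Choose $\lambda>1$ so close to $1$ that $a:=1+\frac\pi{2\kappa}\ln\lambda>\lambda^\rho$. For large $r$, define $\alpha\in(0,1)$ by $C_0e^{\kappa/\alpha}=m(r)/2$.

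By (4), the maximum $m(r)$ is attained inside the sector $\{|\arg z|<\alpha,\ |z|<\lambda r\}$. At a point of modulus $r$, the harmonic measure of the circular side of this sector is at most $\frac4\pi\arctan\lambda^{-\pi/(2\alpha)}$. The two-constants theorem gives
$$m(r)\le\tfrac12m(r)+2\lambda^{-\pi/(2\alpha)}m(\lambda r).$$
Thus $\ln m(\lambda r)\ge a\ln m(r)-C$. Fix $a'\in(\lambda^\rho,a)$. For large $r$, iteration gives $\ln m(\lambda^nr)\ge(a')^n\ln m(r)$. But (5) gives $\ln m(\lambda^nr)=O(\lambda^{n\rho})$, a contradiction. □

We can now prove the upper bounds.

**Theorem 1.** *Consider the LK or the iTK method under the assumptions of Section 1.*

(a) *If $q_*<1$, the root vectors of $G$ span a dense subspace of $X_{\mathbb C}$. Hence $T^ke\to0$ linearly for all $e$ in a dense subspace of $X$.*

(b) *If $q_*<q<\infty$, then $\|T^ke\|=O(\exp(-\phi_q(k)))$ for all $e$ in a dense subspace of $X$.*

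*Proof.* Let $x\in X_{\mathbb C}$, $\|x\|\le1$, be orthogonal to all root vectors of $G$. The principal parts of $\mathcal R$ take values in root subspaces, so
$$f(z)=(I-zG^*)^{-1}x=\mathcal R(\bar z)^*x$$
is entire. The function $u=\ln^+\|f\|$ is subharmonic. By Lemma 3.3(i), it satisfies (4) for every $\kappa>\pi q_*/2$. If $u$ is bounded, then $f$ is constant and $G^*x=f'(0)=0$, so $x=0$ by Lemma 2.1(ii).

(a) Lemma 3.3(ii) and subharmonicity give (5) with $\rho=1$. Since $q_*<1$, we may take $\kappa<\pi/2$, and Lemma 3.4 gives $x=0$. For the statement about $X$, take real parts and use Lemma 2.1(iii).

(b) Put $w_k=\exp\phi_q(k)$ and
$$\mathcal E=\Big\{e\in X_{\mathbb C}:\ \sum_{k\ge0}w_k^2\|T^ke\|^2<\infty\Big\}.$$
This subspace contains the root vectors and is closed under taking real parts. Let $x\perp\mathcal E$ with $\|x\|\le1$. Choose $q_1\in(q_*,q)$, $v\in(0,\pi/2)$ and $\kappa$ with $\pi q_*/2<\kappa<q_1v$. By the first paragraph and Lemma 3.4, it suffices to prove (5) with $\rho=1/q_1$.

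*Approximation of $f$.* Define
$$h_n=\Big(\sum_{k=0}^nw_k^2T^{*k}T^k\Big)^{-1}x,\qquad y_{n,k}=w_kT^kh_n,\qquad\varepsilon_n^2=\sum_{k=0}^n\|y_{n,k}\|^2=(x,h_n).$$
Since $w_0=1$, we have $\|h_n\|\le\varepsilon_n\le1$. By weak lower semicontinuity, every weak cluster point of $(h_n)$ lies in $\mathcal E$. Therefore $\varepsilon_n\to0$.

Put $\mu=1-1/z$ and
$$g_n(z)=\sum_{k=0}^nw_k\mu^ky_{n,k},\qquad f_n(z)=(I-zG^*)^{-1}(x-g_n(z)).$$
We have $x=\sum_{k\le n}w_kT^{*k}y_{n,k}$ and $I-zG^*=z(T^*-\mu I)$. Since $T^*-\mu I$ divides $T^{*k}-\mu^kI$, the function $f_n$ is a polynomial in $1/z$.

In the region $\Omega_0=\{|z|\ge4,\ |\arg z|\le\pi/4\}$ we have $|\mu|\le e^{-1/(2|z|)}$. Put $k_0=\exp((4|z|)^{1/q})$. Then $w_k\le e^{k/(4|z|)}$ for $k\ge k_0$, and $w_k\le e^{Ck_0}$ for $k<k_0$. Hence
$$\|g_n(z)\|\le\varepsilon_n\exp\big(C\exp((4|z|)^{1/q})\big),\qquad z\in\Omega_0.\tag{6}$$
In particular, $f_n\to f$ in $\Omega_0$ away from the poles of $(I-zG^*)^{-1}$.

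*A bound independent of $n$.* Substitute $z=\zeta^{q_1}$, with $\zeta$ in the half-strip $\Pi=\{\operatorname{Re}\zeta\ge a,\ |\operatorname{Im}\zeta|\le v\}$. Take $a$ large, and such that the image of the vertical side contains no pole. Then $\Pi$ is mapped into $\Omega_0$. On the horizontal sides $\zeta=t\pm iv$ we have
$$D_z\subset\Omega_0,\qquad\frac{\kappa}{|\arg z|}=\frac{\kappa}{q_1\arctan(v/t)}\le t,\qquad(5|z|)^{1/q}\le t .$$
The mean value inequality on $D_z$, Lemma 3.3(i) and (6) give
$$\ln^+\|f_n(\zeta^{q_1})\|\le Ce^t\le C'\operatorname{Re}e^\zeta ,$$
where $C'$ is independent of $n$. After enlarging $C'$, this also holds on the vertical side.

Each $f_n$ is bounded on $\Omega_0$, whereas $\operatorname{Re}e^\zeta\to\infty$ in $\Pi$. The maximum principle therefore extends the estimate to all of $\Pi$. Letting $n\to\infty$ and using the continuity of $f$, we obtain $u(z)\le C'\exp(|z|^{1/q_1})$ on the image of $\Pi$.

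A point of large modulus outside this image satisfies $|\arg z|\ge q_1v|z|^{-1/q_1}$, so a bound of the same form follows there from (4). This proves (5). □

**Corollary 1.** *For $x_0-x^\dagger$ in the dense subspaces of Theorem 1, an a priori stopping rule gives $\|x_k^\delta-x^\dagger\|=O(\delta|\ln\delta|^{1/2})$ in case (a), and*
$$\|x_k^\delta-x^\dagger\|=O\big(\delta\,|\ln\delta|^{1/2}(\ln|\ln\delta|)^{q/2}\big)$$
*in case (b).*

*Proof.* Take $k=\lceil C|\ln\delta|\rceil$ with $C$ large in case (a), and $k=\lceil2|\ln\delta|(\ln|\ln\delta|)^q\rceil$ in case (b). Then $\|T^ke\|=O(\delta)$, and Lemma 2.1(i) bounds the data error. □

## 4 Lower bounds

Both examples are generated by rotating a single equation. Let $P\ge0$ be compact on a complex Hilbert space, and let $U$ be unitary with $U^p=I$. Then
$$S_j=U^{j+1}PU^{-j-1},\quad A_j=S_j^{1/2}\qquad\text{gives}\qquad T^*=\big(U(I-P)\big)^p.\tag{7}$$
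To obtain a real system, replace the inner product by its real part. This doubles the multiplicities of the singular values, and changes neither norms nor $q_*$.

### 4.1 A model operator without eigenvalues

Let $Z$ be the complex space $L^2(0,1)$. Its elements are extended by zero, and $\hat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{-ix\xi}\,dx$. Fix $q\ge1$, $b>0$ and $\beta\in\{0,\pi\}$. For a large parameter $t$, put
$$\psi(s)=b\,(\log(t+s)-i\beta)^q,\qquad\operatorname{Re}s\ge0 .$$
Then
$$|\psi(s)|\ge b\ln^q|t+s|,\qquad|\arg\psi(s)|\le\frac{q(\pi/2+\beta)}{\ln|t+s|}.\tag{8}$$

**Lemma 4.1.** *For large $t$ there are compact self-adjoint operators $\Sigma$ and $K$ on $Z$, with $\Sigma\ge0$ injective, such that $\Gamma=\Sigma(I+iK)^{-1}\Sigma$ and $\Theta=I-\Gamma$ have the following properties.*

(i) *$\ell(\Sigma^2)\le1/b$ and $\ell(K)\le q(\pi/2+\beta)$. Moreover, $\|\Sigma\|+\|K\|\to0$ as $t\to\infty$.*

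(ii) *$(g,\Gamma g)=\int\psi(i\xi)\,|\widehat{\Gamma g}(\xi)|^2\,d\xi$ for all $g\in Z$.*

(iii) *$\|\Theta^{-k}\|\le\exp\big(\sqrt k+2^{q+1}b^{-1}\phi_q(k)\big)$ for all $k\ge0$.*

*Proof.* Write $\psi(i\xi)=w(\xi)(1+im(\xi))$ with $w>0$ and $m$ real. The form $\int w|\hat f|^2$, on its maximal domain $\mathcal D\subset Z$, is closed, densely defined and coercive. Let $\Sigma$ be the inverse square root of the associated operator. Then $R(\Sigma)=\mathcal D$, and $\mathcal Vg=\sqrt w\,\widehat{\Sigma g}$ is an isometry from $Z$ to $L^2(\mathbb R)$. We have $\Sigma^2=\mathcal V^*w^{-1}\mathcal V$, and we define $K=\mathcal V^*m\mathcal V$.

(i) The norms tend to zero by (8). Since $|\widehat{\Sigma g}(\xi)|\le\|\Sigma\|\|g\|$, the squared Hilbert–Schmidt norm of $\mathbf 1_{[-r,r]}\mathcal V$ is $O(r\ln^qr)$. For a bounded function $a$ that vanishes at infinity, $\mathcal V^*a\mathcal V$ is therefore compact, and
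$$s_n(\mathcal V^*a\mathcal V)\le\sup_{|\xi|>r}|a(\xi)|+\frac{C\,r\ln^qr}{n}.$$
The choice $r=n/\ln^{q+2}n$ gives $\ell(\mathcal V^*a\mathcal V)\le\limsup_{|\xi|\to\infty}|a(\xi)|\ln|\xi|$. Apply this to $a=1/w$ and $a=m$, using (8).

(ii) Let $f=\Gamma g$ and $h=\Sigma h_0\in\mathcal D$. Then
$$\int\psi(i\xi)\hat f\,\overline{\hat h}\,d\xi=\big((I+iK)\Sigma^{-1}f,h_0\big)=(g,h).\tag{9}$$
Take $h=f$.

(iii) Let $\varphi$ be bounded and holomorphic in the right half-plane. By the Paley–Wiener theorem, the Fourier multiplier $\varphi(i\xi)$ preserves support in every half-line $[x_1,\infty)$. Its compression $\varphi(\partial)$ to $Z$ is therefore multiplicative in $\varphi$. Conjugation by $e^{ax}$ gives
$$\|\varphi(\partial)\|\le e^a\sup_{\operatorname{Re}s>a}|\varphi(s)|,\qquad a\ge0.\tag{10}$$

We claim that $\Gamma=(1/\psi)(\partial)$. For $f=\Gamma g$, let $v$ be the distribution with $\hat v=\psi(i\xi)\hat f-\hat g$. It is supported in $[0,\infty)$, because $\psi(s)/(1+s)$ is bounded. It vanishes on $(0,1)$ by (9). It belongs to $H^{-1/4}(\mathbb R)$, so its support has no isolated point. Hence $v$ is supported in $[1,\infty)$. Applying the multiplier $1/\psi(i\xi)$ and restricting to $(0,1)$ proves the claim.

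For large $t$ we have $|\psi|\ge2$, so $|1-1/\psi|^{-1}\le\exp(2/|\psi|)$. Use (10) with $\varphi=(1-1/\psi)^{-k}$ and $a=\sqrt k$, and note that $\ln(t+\sqrt k)\ge\frac12\ln(k+2)$. □

### 4.2 Sharpness of the threshold and of the exponent

**Theorem 2.** *Let $p\ge3$, $q\ge1$ and $0<\varepsilon<1$. For each of the methods LK and iTK there is a system as in Section 1 with*
$$\max_j\|A_j\|\le\varepsilon,\qquad\lim_{n\to\infty}\sigma_n^2\ln n=q\,c_p,$$
*together with a closed subspace $X_0\subset X$ of infinite codimension and a constant $c>0$, such that*
$$\|T^ke\|\ge c\,\exp(-\varepsilon\phi_q(k))\operatorname{dist}(e,X_0)\qquad(e\in X,\ k\ge0).\tag{11}$$
*In particular, Theorem 1(a) does not extend to any finite $q_*\ge1$, and for these values Theorem 1(b) does not extend to $q=q_*$.*

*Proof.* Use Lemma 4.1 with $\beta=0$, $b=\max\{\gamma_p/\pi,\ 2^{q+2}p/\varepsilon\}$ and $t$ large. Put
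$$\omega=e^{2\pi i/p},\qquad\Psi=(I+iK)^{-1}\Sigma,\qquad\tilde\Theta=I-\Psi\Sigma .$$
Then $\Theta=I-\Sigma\Psi$ and $\tilde\Theta\Psi=\Psi\Theta$. For $0<m<p$, let $C_m=(I-\omega^{-m}\tilde\Theta)^{-1}$. Let $C_+$ and $C_-$ be the sums of the $C_m$ over $m<p/2$ and over $m>p/2$, respectively. Since $(1-\omega^{-m})^{-1}=\frac12-\frac i2\cot\frac{\pi m}p$,
$$C_\pm=\tfrac12\Big(\Big\lfloor\tfrac{p-1}2\Big\rfloor\mp i\gamma_p\Big)I+E_\pm ,$$
where $E_\pm$ are compact and $\|E_\pm\|\le\gamma_p/8$ for large $t$.

*Step 1: cancelling the imaginary part.* We construct $H_\pm\ge0$ for which
$$Q:=I+iK+H_+C_++H_-C_-$$
is self-adjoint. Let superscripts $\pm$ denote the positive and negative parts of a self-adjoint operator, and define
$$K_0=K,\qquad K_{n+1}=\frac2{\gamma_p}\operatorname{Im}\big(K_n^+E_++K_n^-E_-\big),\qquad H_\pm=\frac2{\gamma_p}\sum_{n\ge0}K_n^\pm .$$
We have $\|K_{n+1}\|\le\frac12\|K_n\|$. So the series converge, $\|H_\pm\|\le4\|K\|/\gamma_p$, and
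$$\operatorname{Im}Q=K-\sum_{n\ge0}K_n+\sum_{n\ge1}K_n=0 .$$
Moreover $Q-I$ is compact, and $Q\ge\frac12I$ for large $t$.

The same contraction estimate holds in the symmetric norm
$$\|B\|_*=\sup_n\frac{\ln(n+1)}n\sum_{l\le n}s_l(B).$$
This norm dominates $\ell$, and it is finite for $K$ because $s_l(K)\le C/\ln(l+1)$. By (L3), $\ell(K_n)=0$ for $n\ge1$. Since the tails of the series tend to zero in $\|\cdot\|_*$,
$$\ell(H_\pm)\le\frac2{\gamma_p}\ell(K)\le\frac{q\pi}{\gamma_p}.\tag{12}$$

*Step 2: the system.* Put $H_0=\Sigma^2$, $H_m=H_+$ for $0<m<p/2$, and $H_m=H_-$ for $p/2<m<p$. For even $p$, put $H_{p/2}=0$. Define $E,J:Z\to Z^p$ by
$$Eg=(H_m^{1/2}g)_{m=0}^{p-1},\qquad Jg=\big(g,\ H_1^{1/2}C_1\Psi g,\ \dots,\ H_{p-1}^{1/2}C_{p-1}\Psi g\big).$$
Consider the system (7) with $P=EQ^{-1}E^*\ge0$ and $U=\operatorname{diag}(\omega^m)_{m=0}^{p-1}$. Note that $\|P\|\to0$ as $t\to\infty$.

Since $\Sigma=(I+iK)\Psi$, we have $E^*J=Q\Psi$, and hence $PJ=E\Psi$. On the other hand, component $0$ of $J-U^{-1}J\Theta$ is $I-\Theta=\Sigma\Psi$, and component $m\ge1$ is
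$$H_m^{1/2}C_m(I-\omega^{-m}\tilde\Theta)\Psi=H_m^{1/2}\Psi .$$
Thus $J-U^{-1}J\Theta=PJ$, that is, $U(I-P)J=J\Theta$. By (7),
$$J^*T^k=(\Theta^*)^{pk}J^*.\tag{13}$$

Let $X_0=\ker J^*$. As $\|Jg\|\ge\|g\|$, this subspace has infinite codimension, and
$$\operatorname{dist}(e,X_0)\le\|J^*e\|\le\|\Theta^{-pk}\|\,\|J\|\,\|T^ke\| .$$
Lemma 4.1(iii) and the choice of $b$ give $\|\Theta^{-pk}\|\le C\exp(\varepsilon\phi_q(k))$. This proves (11).

*Step 3: the singular values.* Summation over the powers of $U$ cancels the off-diagonal blocks of $P$, so
$$\mathbf A^*\mathbf A=p\bigoplus_{m=0}^{p-1}H_m^{1/2}Q^{-1}H_m^{1/2}.$$
The operator $H_m^{1/2}Q^{-1}H_m^{1/2}$ has the same nonzero eigenvalues as $Q^{-1/2}H_mQ^{-1/2}$. Since $Q^{-1/2}-I$ is compact, its value of $\ell$ equals $\ell(H_m)$. By (L2), (12) and the choice of $b$,
$$\ell(\mathbf A^*\mathbf A)\le p\max\{1/b,\ q\pi/\gamma_p\}=qc_p .$$

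The operator $I-(\Theta^*)^p=\Gamma^*\sum_{l<p}(\Theta^*)^l$ is injective for large $t$. Hence (13) gives $\ker\mathbf A\subset X_0$, and we may restrict the system to the reducing subspace $(\ker\mathbf A)^\perp$, which contains $R(J)$.

Finally, pass to the real system and add an orthogonal summand. On it, let $S_0$ be diagonal with eigenvalues $qc_p/\ln(n+n_0)$, with $n_0$ large, and let the other $S_j$ vanish. Include this summand in $X_0$. Then (11) persists and $\sigma_n^2\ln n\to qc_p$. □

**Corollary 2.** *For the systems constructed in Theorem 2, if $x_0-x^\dagger\notin X_0$, there is $c>0$ such that for all small $\delta$*
$$\inf_k\ \sup_{\|\mathbf y^\delta-\mathbf y\|\le\delta}\|x_k^\delta-x^\dagger\|\ge c\,\delta\,|\ln\delta|^{1/2}(\ln|\ln\delta|)^{q_*/2}.$$

*Proof.* On the last summand, LK is the Landweber iteration. For each $k\ge1$ that summand has an eigenvalue $\lambda$ comparable to $1/k$. Noise of size $\delta$ in the corresponding direction, with the appropriate sign, produces an error of at least $\lambda^{-1/2}(1-(1-\lambda)^k)\delta\ge c\sqrt k\,\delta$.

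This proves the bound for $k\ge k_\delta:=\lceil\frac14|\ln\delta|(\ln|\ln\delta|)^{q_*}\rceil$. For $k<k_\delta$, use exact data. By (11), $\|T^ke\|\ge\|T^{k_\delta}e\|\ge c\sqrt\delta$, which is larger than required. □

**Remark 4.2.** A common stepsize $\tau$ multiplies $q_*$ by $\tau$. If $q_*<\infty$, a small stepsize therefore restores linear convergence on a dense set. This is not true for arbitrary compact systems. For positive integers $m$ and $q$, take a system from Theorem 2 with $\|A_j\|^2\le1/(m(m+q))$, and multiply it by $\sqrt m$. The orthogonal sum of all these systems is compact. For every stepsize $\tau=1/m$ and every $q$, the rate $\exp(-\phi_q(k))$ holds on no dense set.

### 4.3 A sweep without eigenvalues

In Theorem 2 the model operator occupies only an invariant subspace of $T^*$. An additional reflection symmetry lets us control the complementary subspace too.

**Theorem 3.** *For each of the methods LK and iTK there is a system of three equations as in Section 1, with $\sigma_n^2=O(1/\ln n)$ and $\max_j\|A_j\|$ as small as we please, such that*
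$$\|T^ke\|\ge\exp\Big(-\frac{Ck}{\ln(k+2)}\Big)\|e\|\qquad\text{for all }e\in X,\ k\ge0.\tag{14}$$
*The operator $T$ has no eigenvalue, and its spectrum is $\{1\}$.*

*Proof.* Use Lemma 4.1 with $q=1$, $\beta=\pi$, $b=1/100$ and $t$ large. Put $\omega=e^{2\pi i/3}$.

*Step 1: two positive operators.* The function $-\operatorname{Im}\psi(i\xi)$ takes values in $[b\pi/2,3b\pi/2]$. By Lemma 4.1(ii),
$$\operatorname{Im}\Gamma=\Gamma^*Q\Gamma,\qquad\operatorname{Re}\Gamma\ge(b\ln t)\,\Gamma^*\Gamma,$$
for a self-adjoint $Q$ with $\frac{b\pi}2I\le Q\le\frac{3b\pi}2I$.

Consider the equation $\operatorname{Im}(\omega\Delta_0\Theta)=Q$ for a self-adjoint operator $\Delta_0$. It reads
$$\tfrac{\sqrt3}2\Delta_0=Q+\operatorname{Im}(\omega\Delta_0\Gamma).$$
By the contraction principle it has a solution $\Delta_0=\frac2{\sqrt3}Q+O(\|\Gamma\|)$. For large $t$ this gives $0\le\Delta_0\le\frac1{16}I$.

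Put $\Delta=\Gamma^*\Delta_0\Gamma$. Since $\Theta$ commutes with $\Gamma$,
$$\operatorname{Im}\big((I+\omega\Delta)\Theta\big)=-\Gamma^*Q\Gamma+\Gamma^*\operatorname{Im}(\omega\Delta_0\Theta)\Gamma=0 .$$
Therefore
$$D:=I+\Delta-(I+\omega\Delta)\Theta=\Gamma+\Gamma^*\Delta_0(I-\omega\Theta)\Gamma$$
is self-adjoint. For large $t$ we have $D\ge(b\ln t-1)\Gamma^*\Gamma\ge0$ and $\|Dg\|\ge\frac12\|\Gamma g\|$ for all $g$. So $D$ is injective and $D^2\ge4\Delta$. Operator monotonicity of the square root gives $D\ge2\Delta^{1/2}$.

Put $\Lambda=e^{i\pi/6}\Delta^{1/2}$ and
$$P_\pm=(I\pm\Lambda^*)^{-1}\big(D\pm\sqrt3\,\Delta^{1/2}\big)(I\pm\Lambda)^{-1}.$$
The middle factor lies between $(1-\sqrt3/2)D$ and $2D$. Hence $P_\pm$ are positive and injective, and their norms tend to zero as $t\to\infty$. Also $\ell(P_\pm)<\infty$, because $s_{2n}(\Gamma)\le s_n(\Sigma^2)$.

*Step 2: the system.* We have $\Lambda+\Lambda^*=\sqrt3\,\Delta^{1/2}$ and $\Lambda^*+\omega\Lambda=0$. These identities give
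$$(I\pm\Lambda^*)(I-P_\pm)(I\pm\Lambda)=(I+\omega\Delta)\Theta=(I\pm\Lambda^*)(I\pm\omega\Lambda)\Theta ,$$
and therefore
$$(I-P_\pm)(I\pm\Lambda)=(I\pm\omega\Lambda)\Theta.\tag{15}$$
Define $P$ on $Z^2$ by $P(g,\pm g)=(P_\pm g,\pm P_\pm g)$, and let $U=\operatorname{diag}(1,\bar\omega)$. The system (7) is injective and satisfies $\sigma_n^2=O(1/\ln n)$. Its sweep operator satisfies $T^*=V^3$, where $V=U(I-P)$.

*Step 3: triangular form.* Adding and subtracting the two identities (15), we find
$$(I-P)(g,\Lambda g)=(\Theta g,\omega\Lambda\Theta g),\qquad(I-P)(\Lambda g,g)=(\omega\Lambda\Theta g,\Theta g).$$
With $Jg=(g,\Lambda g)$ and $J'g=(\Lambda g,\bar\omega g)$, this means
$$VJ=J\Theta,\qquad V^*J'=\omega J'\Theta .$$
The ranges of $J$ and $J'$ are closed. They are orthogonal because $J'^*J=\Lambda^*+\omega\Lambda=0$, and they span $Z^2$ because $\|\Lambda\|<1$.

With respect to this decomposition, $V$ is block upper triangular, and its diagonal blocks are similar to $\Theta$ and $\bar\omega\Theta^*$. By Lemma 4.1(iii), for $k\ge1$,
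$$\|V^{-k}\|\le Ck\max_{0\le l\le k}\|\Theta^{-l}\|^2\le\exp(C\phi_1(k)).$$
This proves (14), which extends to the complexification of the real system.

By Lemma 2.1(ii), an eigenvalue of $T$ would have modulus less than $1$, contradicting (14). Since $I-T$ is compact, the spectrum of $T$ is $\{1\}$. □

## 4.4 Summary of the worst-case rates

For $p\ge3$ and finite $q_*$, Theorems 1 and 2 combine as follows.

| Range | Attained on a dense set for every system | Attained on no dense set for some system |
|---|---|---|
| $q_*<1$ | linear convergence | |
| $1\le q_*<\infty$ | $\exp(-\phi_q(k))$ for each $q>q_*$ | $\exp(-\phi_{q_*}(k))$ |

## 5 Conclusion

For compact systems with $\sigma_n^2=O(1/\ln n)$, the number $q_*$ determines how far the rates of [7] can be improved on dense source sets in the worst case. When $q_*<1$, the root vectors are complete and the eigenvalue analysis proposed in [7] reaches a dense set of solutions. This includes all problems with algebraically decaying singular values, at every admissible stepsize. At $q_*=1$, linear convergence on a dense set can already fail, and from there on $q_*$ is the sharp logarithmic exponent in the rate.

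The lower bounds concern specially constructed systems with very slowly decaying singular values. We do not claim that every system with $q_*\ge1$ behaves in this way. We have also not determined the least value of $q_*$ at which all eigenvalues can disappear. Theorems 1 and 3 show that, for three equations, the infimum of such values is finite and at least $1$.

## Appendix: The symmetric methods and two equations

The symmetric methods sLK and siTK of [7] follow each cycle by a cycle in the reverse order. Their error operator is $T^*T$. Since $I-T^*T$ is compact and self-adjoint, $X$ has an orthonormal basis of eigenvectors of $T^*T$. By Lemma 2.1(ii), the eigenvalues lie in $[0,1)$. Finite combinations of these eigenvectors converge linearly. This holds without any decay condition on $\sigma_n$, and in particular for the systems of Theorems 2 and 3.

For $p=2$, write $T=T_1T_0$, and suppose that $T_0$ is positive definite. This always holds for iTK, and it holds for LK when $\|A_0\|<1$. Then $T$ is similar to the self-adjoint operator $T_0^{1/2}T_1T_0^{1/2}$, which differs from $I$ by a compact operator. The eigenvectors of $T$ therefore form a Riesz basis. So the number of equations in Theorem 3 is minimal.
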